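# What a Color Image Reveals About Generic Shape, Lighting and Reflectance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give conditions under which one color image of a homogeneous surface determines its shape and reflectance, when geometry, lighting and material are all unknown. The image is smooth, noise-free and orthographic, and the lighting is distant. The color must vary in two independent directions, as it does on an obliquely lit colored object with a white highlight.

We first consider all reflectance maps built from finitely many arbitrary smooth functions of one variable. Within this class, any open patch of the image determines a generic smooth surface up to a generalized bas-relief transformation. We then turn to the sum-of-lobes model of Chandraker and Ramamoorthi, with any number of unknown lobes. Unless the material belongs to an explicit logarithmic family, only the convex/concave flip and a depth offset survive. Up to that flip, the axes of all nonpolynomial lobes are determined, and their observed profiles are determined up to polynomials. On a patch, two channels are the minimum possible, and some shapes and some materials must be excluded.

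## 1. Introduction

The appearance of an object mixes its shape, its illumination and its bidirectional reflectance distribution function (BRDF). Separating the three from one image is usually treated as an ill-posed problem, to be settled by statistical priors [1]. Uniqueness theorems have relied on knowing one of the factors, on a rigid parametric model, or on further images.

Chandraker and Ramamoorthi [5] proposed a model that is flexible enough for measured materials and still admits such theorems. They write reflectance as a sum of lobes, each an unknown function of the angle between the normal and an unknown axis. They study uniqueness for one and two lobes on a surface of known geometry, and name shape reconstruction as a direction for future work.

In this paper, we remove the assumption of known geometry. In their model, material and light are described by functions of one variable, while shape is a function of two. One image channel is spent on the shape. A second channel then supplies far more constraints than there are remaining unknowns. The task is to find which ambiguities survive these constraints.

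We do so in two steps. Section 4.2 shows that two explanations of one image force the surface to satisfy a fixed differential equation, unless they differ by a generalized bas-relief (GBR) transformation. Sections 4.4 and 4.5 show that lobes almost never survive such a transformation. The reason is that a sum of lobes, continued to complex normals, detects the absolute conic, which a GBR transformation moves.

For generic smooth shapes and images whose color has rank two, our contributions are:

- Shape is determined up to GBR, among all reflectance maps composed of finitely many smooth univariate functions (Theorem 1).
- Among sums of any number of lobes, shape is determined up to the flip and an offset, and lobes up to polynomials, for every material that is not logarithmic (Theorem 2).
- Under explicit conditions on the material, shape and light direction are determined up to the same ambiguity for dichromatic reflectance (Proposition 1) and for lobes with a foreshortening factor (Theorem 3).

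These are uniqueness results for exact data. We do not prove stability or give an algorithm.

## 2. Related Work

For Lambertian surfaces of unknown albedo, three images under unknown directional lights determine a nondegenerate shape up to GBR [2, 20]. With uniform albedo, three images or three independently lit color channels give the normals up to an orthogonal transformation [9, 17]. Two images usually suffice when the lights are known [12]. Brahimi et al. [3] prove uniqueness up to the flip for Lambertian photometric stereo under unknown first-order harmonic lighting. From one image under unknown light, Xiong et al. [19] generically obtain four solutions for an exactly quadratic Lambertian patch. All of these fix the form of the reflectance.

Non-Lambertian reflectance is known to resolve GBR, through the Torrance-Sparrow model [7], isotropy and reciprocity [16], or half-vector symmetry [18]. These methods use several images, and the last two begin with a Lambertian reconstruction. Chandraker et al. [4] treat arbitrary isotropic BRDFs, using differential motion of the light for photometric stereo. Theorem 2 needs only two channels, and assumes no Lambertian component, no parametric profile and no knowledge of the lobe axes.

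Our tools come from outside vision. Counting Taylor coefficients of superpositions goes back to Hilbert's thirteenth problem and to Ostrowski [13]. An identity between sums of lobes is an abelian relation of a planar web. Such relations form a finite-dimensional space and are singular only along leaves shared by two foliations; see Pirio [14]. Lemma 3 adapts these facts. Fazoli and Pereira [6] recently showed that abelian relations are Liouvillian, a class that still contains the usual BRDF lobes, so we need a finer description for our webs. Letting an operator act on the space of relations, as in Lemma 4, is an idea from [10]. The role of the absolute conic parallels camera self-calibration [11].

## 3. Representation

**Notation:** Smooth means $C^\infty$. The unit vectors $\mathbf n,\mathbf s,\mathbf v,\mathbf h$ are the normal, source, view and half-angle directions, with $\mathbf v=(0,0,1)^\top$. Hats mark a second explanation of the same image, which we call the *rival*.

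**Setup:** Let $z$ be a smooth depth map on a connected open set $\Omega\subset\mathbb R^2$. Its normal is $\mathbf n=\mathbf m/\|\mathbf m\|$, where $\mathbf m=(-p,-q,1)^\top$ and $(p,q)=\nabla z$. An *explanation* of an image $I:\Omega\to\mathbb R^C$ is a pair $(z,R)$ with

$$I=R(\mathbf n), \tag{1}$$

where the reflectance map $R$ is smooth near the observed normals $\mathbf n(\Omega)$. The $C$ channels may be colors of one photograph, or photographs from one viewpoint under different lights. The patch $\Omega$ may be arbitrarily small, so it can be chosen to avoid shadow boundaries.

We call $I$ *nondegenerate* if its Jacobian has rank two on a dense subset of $\Omega$. This is a property of the image alone. At a point of rank two, the chain rule shows that every explanation has an invertible Hessian and a reflectance map of rank two.

**BRDF Abstraction:** A *lobe sum* is a reflectance map

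$$R(\mathbf n)=\sum_{k=1}^K f_k(\boldsymbol\alpha_k^\top\mathbf n). \tag{2}$$

The *axes* $\boldsymbol\alpha_k$ are pairwise nonparallel unit vectors. Each *profile* $f_k$ is a smooth $\mathbb R^C$-valued function on an open interval containing its observed arguments. We impose no positivity or monotonicity. As in equation (4) of [5], the sum is the intensity itself, and a Lambertian term is a linear lobe. Section 4.6 treats a separate foreshortening factor.

A lobe is *oblique* if $\boldsymbol\alpha_k\neq\pm\mathbf v$. We call (2) *logarithmic* if both of the following hold in every channel, near almost every interior point of $\mathbf n(\Omega)$:

**(E1)** Each oblique profile is $f_k=E_k+\ell_k$, where $E_k$ is a polynomial and $\ell_k$ is a finite sum, with complex constants, of the form

$$\frac{c_0}{t}+\sum_{j\ge1} c_j\log(t-t_j). \tag{3}$$

**(E2)** The sum of $E_k(\boldsymbol\alpha_k^\top\mathbf n)$ over the oblique lobes depends only on $\mathbf v^\top\mathbf n$.

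Section 5 shows that the usual lobes fall outside this family.

**Complexity:** Start a list with the functions $p$ and $q$. In one step, append the sum of two entries, the product of two entries, or any smooth univariate function of one entry. A reflectance map has *complexity at most $M$* if, near each point, all its channels appear in a list made in at most $M$ steps.

The lobe sum (2) has complexity at most $4+4K+2KC$. Closed-form microfacet models and neural networks with smooth activations also have finite complexity. This remains true under finitely many distant lights and any smooth camera response in each channel.

**Bas-Relief:** A GBR transformation is

$$\hat z=\lambda z+\mu x+\nu y+c,\qquad \hat{\mathbf n}=\frac{\mathbf G\mathbf n}{\|\mathbf G\mathbf n\|},\qquad \mathbf G=\begin{pmatrix}\lambda&0&-\mu\\0&\lambda&-\nu\\0&0&1\end{pmatrix}, \tag{4}$$

with $\lambda\ne0$. Put $Q(\mathbf m)=\mathbf m^\top\mathbf m$ and $\hat Q(\mathbf m)=Q(\mathbf G\mathbf m)$. These forms are proportional exactly when $\lambda=\pm1$ and $\mu=\nu=0$. We then call $\mathbf G$ *trivial*.

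## 4. Uniqueness of Shape and BRDF Estimation

### 4.1. Necessary Restrictions

Four observations limit what can be proved.

**Remark 1.** *The convex/concave flip cannot be resolved.*

Replacing $z$ by $-z$ and $R(n_1,n_2,n_3)$ by $R(-n_1,-n_2,n_3)$ preserves the image. It turns every light and lobe axis by $180^\circ$ about $\mathbf v$.

**Remark 2.** *One channel does not determine a patch, even when $R$ is known.*

For $C=1$, equation (1) is a first-order PDE. Where $\nabla R\neq0$, the method of characteristics solves it locally for any small perturbation of the depth along a noncharacteristic curve [8].

**Remark 3.** *Some shapes must be excluded.*

The surfaces $A(x)+B(y)$ and $A(x)-B(y)$ have the same image when their lobe axes are mirror images.

**Remark 4.** *Some materials must be excluded.*

The lobe sum $\log(\boldsymbol\alpha_1^\top\mathbf n)-\log(\boldsymbol\alpha_2^\top\mathbf n)$ survives every GBR transformation. One replaces the axes by unit vectors along $\mathbf G^{-\top}\boldsymbol\alpha_i$ and adjusts a constant. Two such channels, built on three independent axes, give a reflectance map of rank two.

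### 4.2. Reflectance Maps of Finite Complexity

**Lemma 1.** *For each $M\ge1$ there is a nonzero polynomial $P_M[z]$ in the derivatives of $z$ of orders $1,\dots,4M+2$ with the following property. Let $(z,R)$ and $(\hat z,\hat R)$ explain $I$, both with complexity at most $M$. If $I$ has rank two and $P_M[z]\neq0$ at a point, then (4) holds near that point.*

*Proof.* At a point of rank two, keep two channels with nonzero Jacobian. As functions of the gradient, $R$ and $\hat R$ are then locally invertible. Hence

$$\nabla\hat z=\phi(\nabla z),\qquad \phi=(\phi_1,\phi_2)=\hat R^{-1}\circ R .$$

Equality of the mixed partials of $\hat z$ gives

$$a_2z_{xx}+a_1z_{xy}+a_0z_{yy}=0, \tag{5}$$

where $a_2=-\partial_p\phi_2$, $a_1=\partial_p\phi_1-\partial_q\phi_2$ and $a_0=\partial_q\phi_1$ are evaluated at $\nabla z$.

Suppose that $(a_2,a_1,a_0)\neq0$ at the point, and put $r=4M+2$. Introduce as parameters the gradients $\nabla z$ and $\nabla\hat z$ at the point. Add the derivatives of orders $0,\dots,r-1$ of each univariate function in the two lists, at the argument where it is used. This makes at most $4+2Mr$ parameters.

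There are finitely many *patterns*, meaning choices of the operations, their operands and the output entries in both lists. For a fixed pattern, the chain rule and the formula for derivatives of an inverse express the derivatives of $\phi$ of orders $1,\dots,r-1$ as rational functions of the parameters.

For $2\le j\le r$, write $z_{[i]}=\partial_x^i\partial_y^{j-i}z$. Differentiating (5) a total of $j-2$ times gives

$$a_2z_{[i+2]}+a_1z_{[i+1]}+a_0z_{[i]}=b_i,\qquad i=0,\dots,j-2.$$

Here $b_i$ is a polynomial in derivatives of $z$ and $\phi$ of positive order less than $j$. The system is triangular, with the first nonzero number among $a_2,a_1,a_0$ as pivot. It therefore determines all but two of the $j+1$ derivatives of order $j$. Add those two to the parameters.

By induction on $j$, all derivatives of $z$ of orders $1,\dots,r$ are rational functions of at most

$$4+2Mr+2(r-1)=(2M+2)r+2$$

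parameters. These functions depend only on the pattern and the choice of pivot, and their denominators do not vanish at the actual parameter values. The number of derivatives is

$$\frac{r(r+3)}2=(2M+2)r+2M+1,$$

which is larger. So the rational functions are algebraically dependent, and some nonzero polynomial vanishes on them identically.

Let $P_M$ be the product of one such polynomial for each pattern and pivot that can occur. For later convenience, include the factor $z_{xx}z_{yy}-z_{xy}^2$.

Now suppose $P_M[z]\ne0$ at a point of rank two. Both conditions persist nearby, so $a_2=a_1=a_0=0$ on a neighborhood. Since $\nabla z$ is locally invertible, this holds on an open rectangle of gradients. There $\phi_1=\phi_1(p)$, $\phi_2=\phi_2(q)$ and $\phi_1'(p)=\phi_2'(q)$. Thus $\phi(p,q)=(\lambda p+\mu,\lambda q+\nu)$, and $\lambda\neq0$ because $\phi$ is invertible. ∎

We call $z$ *$M$-generic* if $P_M[z]\neq0$ on a dense set and the Hessian $\nabla^2z$ is nowhere the zero matrix. We call it *generic* if it is $M$-generic for all $M$. These conditions do not involve the light or the material.

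**Lemma 2.** *For every smooth $z_0$ and almost every polynomial $w$ of degree at most $4M+2$, the surface $z_0+w$ is $M$-generic. Generic surfaces form a residual, hence dense, subset of $C^\infty(\Omega)$.*

*Proof.* At a fixed point, the derivatives of $z_0+w$ up to order $4M+2$ are a surjective affine function of $w$. So $P_M[z_0+w]\neq0$ there for almost every $w$. Apply this to a countable dense set of points.

The Hessian maps $\Omega$ onto a null subset of $\mathbb R^3$, which the quadratic coefficients of $w$ translate. By Fubini's theorem, this set misses the origin for almost every $w$.

Nonvanishing of $P_M$ at one point, or of the Hessian on one compact set, is thus a dense condition. It is also open for locally uniform convergence of all derivatives. Countably many such conditions imply genericity. ∎

**Theorem 1.** *Let $(z,R)$ and $(\hat z,\hat R)$ explain a nondegenerate image, with $R$ and $\hat R$ of finite complexity. If $z$ is generic, then $\hat z$ is a GBR transformation of $z$ on all of $\Omega$. If both complexities are at most $M$, it suffices that $z$ be $M$-generic.*

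*Proof.* By Lemma 1, $\nabla^2\hat z=\lambda\nabla^2z$ on a dense open set, with $\lambda$ locally constant and nonzero. The function $\langle\nabla^2\hat z,\nabla^2z\rangle/\|\nabla^2z\|^2$ extends $\lambda$ smoothly to $\Omega$. Its gradient vanishes on a dense set, so it is constant. Then $\hat z-\lambda z$ has zero Hessian on a connected set, and is affine. ∎

No genericity is asked of the rival. The later results use genericity only through Theorem 1, so they too need only $M$-genericity when both complexities are at most $M$.

### 4.3. Dichromatic BRDFs

The remaining ambiguity is easiest to resolve for the dichromatic model [15],

$$R(\mathbf n)=(\mathbf s^\top\mathbf n)\,\mathbf d+S(\mathbf n)\,\mathbf e,\qquad \mathbf s^\top\mathbf n>0. \tag{6}$$

The colors $\mathbf d,\mathbf e\in\mathbb R^C$ are unknown. The specular term $S$ is any function of finite complexity, so it may include foreshortening and masking factors.

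**Proposition 1.** *Let $z$ be generic and let (6) give a nondegenerate image. Suppose that $S$ does not equal $\mathbf a^\top\mathbf n+\mathbf b^\top\mathbf n/\|\mathbf G\mathbf n\|$ on $\mathbf n(\Omega)$, for any vectors $\mathbf a,\mathbf b$ and GBR matrix $\mathbf G$. Then, up to the flip, every explanation of the form (6) has $\hat z=z+c$ and $\hat{\mathbf s}=\mathbf s$. Both $\hat{\mathbf e}$ and $\hat{\mathbf d}-\mathbf d$ are multiples of $\mathbf e$.*

*Proof.* Theorem 1 gives (4). Nondegeneracy makes each pair of colors linearly independent. Apply to the image a linear functional that sends $\hat{\mathbf d}$ to $1$ and $\hat{\mathbf e}$ to $0$. This gives

$$\hat{\mathbf s}^\top\hat{\mathbf n}=c_1\mathbf s^\top\mathbf n+c_2S(\mathbf n),$$

and the hypothesis forces $c_2=0$. Squaring yields the polynomial identity

$$(\hat{\mathbf s}^\top\mathbf G\mathbf m)^2\,Q=c_1^2\,(\mathbf s^\top\mathbf m)^2\,\hat Q .$$

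Since $Q$ is irreducible, it divides $\hat Q$, so $\mathbf G$ is trivial. After a possible flip, $\hat{\mathbf s}=c_1\mathbf s$, and unit length and positivity give $c_1=1$.

If a functional $\psi$ kills $\hat{\mathbf e}$, then $\psi(\mathbf d-\hat{\mathbf d})\,\mathbf s^\top\mathbf n+\psi(\mathbf e)S=0$. As $S$ is not linear, both coefficients vanish. This proves the claim about colors. ∎

### 4.4. Relations Among Lobes

General lobe sums have no Lambertian channel to isolate, so we need three auxiliary lemmas.

Regard $\mathbf m$ as a point of the complex projective plane $\mathbb P^2$. The curve $Q=0$ is the *absolute conic*. A linear field $\mathbf m\mapsto\mathbf A\mathbf m$ induces a holomorphic vector field on $\mathbb P^2$. Two such fields are parallel exactly where their *tangency cubic* $\det(\mathbf m,\mathbf A\mathbf m,\mathbf A'\mathbf m)$ vanishes. A curve is *invariant* if the field is everywhere tangent to it. A statement holds at a *general* point of a curve if it fails at only finitely many.

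Let $L_{\boldsymbol\alpha}$ be induced by $\mathbf m\mapsto\boldsymbol\alpha\times\mathbf m$. On the sphere it is $\partial_\varphi$, where $\varphi$ is the azimuth about $\boldsymbol\alpha$, so it kills every lobe with that axis. With $t=\boldsymbol\alpha^\top\mathbf n$, the local solutions of $(L_{\boldsymbol\alpha}^3+L_{\boldsymbol\alpha})F=0$ are

$$F=g_0(t)+g_1(t)\cos\varphi+g_2(t)\sin\varphi. \tag{7}$$

We call these *shaded lobes*. They include both $f(t)$ and $(\mathbf s^\top\mathbf n)f(t)$.

**Lemma 3.** *Let $L_1,\dots,L_N$ be induced by real matrices, with no tangency cubic identically zero. Let $Z$ be an algebraic curve containing these cubics and the line $m_3=0$. Consider germs of smooth solutions of*

$$(L_i^3+L_i)F_i=0\quad(i=1,\dots,N),\qquad \sum_iF_i=0 \tag{8}$$

*at a real point outside $Z$.*

*(a) They form a finite-dimensional space. Each is analytic and continues along every path in $\mathbb P^2\setminus Z$.*

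*(b) If a component $\Gamma$ of $Z$ is not invariant for $L_i$, then at a general point of $\Gamma$ every branch of $F_i$ extends holomorphically across $\Gamma$.*

*Proof.* We may assume $N\ge2$. Work in the chart $m_3=1$, and let $\sigma_i$ be the symbol of $L_i$, a linear form in the two partial derivatives.

Modulo lower-order derivatives of all the $F_j$, the function $F_i$ is killed by $\sigma_i^3$. It is also killed by $\prod_{j\ne i}\sigma_j^3$. To see this, apply $\prod_{j\neq i}(L_j^3+L_j)$ to the sum in (8), and note that the factors commute up to lower order.

Off $Z$, these two binary forms, of degrees $3$ and $3N-3$, have nonzero resultant. Inverting their Sylvester matrix writes every form of degree $3N-1$ as a combination of them, with coefficients holomorphic off $Z$. So every derivative of $F_i$ of order $3N-1$ is a linear combination of lower derivatives of the $F_j$. The vector $Y$ of all these lower derivatives satisfies

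$$dY=\Theta Y,$$

where $\Theta$ is a matrix of one-forms holomorphic off $Z$.

Integrating along segments from the base point $x_0$ gives $Y(x)=T(x)Y(x_0)$. The matrix $T$ is holomorphic on every complex ball about $x_0$ that misses $Z$. This proves finite dimensionality and analyticity. The equations persist by the identity theorem, and repeating the argument along a chain of balls proves (a).

For (b), at a general point of $\Gamma$ the curve $Z$ is smooth and $L_i$ is transverse to it. Choose coordinates $(\xi,\tau)$ on a bidisc with $L_i=\partial_\xi$ and $Z=\{\xi=0\}$. On the universal cover of the part where $\xi\neq0$, a branch of $F_i$ equals $c_0(\tau)+c_1(\tau)\cos\xi+c_2(\tau)\sin\xi$, with holomorphic $c_j$. This is holomorphic on the whole bidisc. ∎

The next lemma handles two explanations with the same shape.

**Lemma 4.** *Suppose that shaded lobes $F_i$, with pairwise nonparallel axes $\boldsymbol\alpha_i$, sum to zero on an open subset of the sphere. Near every point of that set outside an algebraic curve,*

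$$F_i=\pi_0(t)+\pi_1(t)\,n_1+\pi_2(t)\,n_2,$$

*where $(n_1,n_2,t)$ are orthonormal coordinates with $t=\boldsymbol\alpha_i^\top\mathbf n$. The $\pi_j$ are polynomials, of degree bounded in terms of the axes. In particular, if $F_i=f(t)$, then $f$ is a polynomial there.*

*Proof.* The tangency cubic of $L_{\boldsymbol\alpha}$ and $L_{\boldsymbol\alpha'}$ is $\pm Q\det(\boldsymbol\alpha,\boldsymbol\alpha',\mathbf m)$, so Lemma 3 applies. The spherical Laplacian $\Delta$ commutes with rotations. It therefore acts on the finite-dimensional space of solution germs, and some nonzero polynomial $\chi$ satisfies $\chi(\Delta)F_i=0$ for all $i$.

We have $\Delta=\partial_t(1-t^2)\partial_t+(1-t^2)^{-1}\partial_\varphi^2$. So each coefficient in (7) solves a linear ODE that is analytic and nonsingular on $(-1,1)$. Thus $F_i$ extends analytically to the sphere minus $\pm\boldsymbol\alpha_i$.

The identity $\sum F_i=0$ persists on the connected complement of all the poles. Near $\pm\boldsymbol\alpha_i$, it expresses $F_i$ through terms that are analytic there. Hence $F_i$ is smooth on the whole sphere.

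Being killed by $\chi(\Delta)$, it is a finite sum of spherical harmonics. Their azimuthal order is at most one, which gives the stated form. These global solutions embed in the space of germs at one fixed point, so their degrees are bounded. ∎

Now let $\mathbf G$ be nontrivial. A rival lobe $g(\boldsymbol\beta^\top\hat{\mathbf n})$ is killed by the field $\hat L_{\boldsymbol\beta}$ induced by $\mathbf m\mapsto\mathbf G^{-1}(\boldsymbol\beta\times\mathbf G\mathbf m)$. We call the $L_{\boldsymbol\alpha}$ *true* fields and the $\hat L_{\boldsymbol\beta}$ *rival* fields.

**Lemma 5.** *(a) Two true fields with nonparallel axes share no invariant irreducible curve except $Q=0$. Two rival fields with nonparallel axes share none except $\hat Q=0$.*

*(b) If $\hat Q=0$ is invariant for a true field, or $Q=0$ for a rival field, then $\mu=\nu=0$ and the axis of that field is $\pm\mathbf v$.*

*Proof.* Exchanging $\mathbf G$ with $\mathbf G^{-1}$, it suffices to treat true fields. The field $L_{\boldsymbol\alpha}$ has three zeros and preserves $a^2/Q$, where $a=\boldsymbol\alpha^\top\mathbf m$. So an invariant irreducible curve other than $Q=0$ lies in $a^2=\kappa Q$, for some $\kappa\in\mathbb C$. There are three cases:

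- For $\kappa=0$, it is the real line $a=0$.
- For $\kappa=1$, it is a nonreal line whose only real point is $\boldsymbol\alpha$.
- Otherwise, it is a smooth conic.

Either kind of line determines $\pm\boldsymbol\alpha$. If two such conics coincide, then some $a^2-ca'^2$ is a multiple of $Q$. Its rank is at most two, so it vanishes, and the axes are parallel. This proves (a).

If $\hat Q=0$ is invariant, then $\hat Q-cQ=c'a^2$ with $c'\neq0$. On $m_3=0$ the left side is $(\lambda^2-c)(m_1^2+m_2^2)$, which is a multiple of a square only if it vanishes. So $a=\pm m_3$. Then $\hat Q$ has no cross terms, which means $\mu=\nu=0$. ∎

**Reduced Form:** Suppose a sum of shaded lobes in $\mathbf n$ equals one in $\hat{\mathbf n}$, with $\mathbf G$ nontrivial. If $\mu=\nu=0$, then $\hat L_{\mathbf v}=L_{\mathbf v}$, and we absorb any rival term with axis $\pm\mathbf v$ into a true term with that axis. We obtain

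$$\sum_kF_k=\sum_l\hat F_l, \tag{9}$$

with the oblique terms unchanged.

By Lemma 5(b), the absolute conic is invariant for no rival field in (9). It is invariant for every true field, so no true field is everywhere parallel to a rival one. Hence Lemma 3 applies to (9), and we choose $Z$ to contain both conics. Part (b) of that lemma gives:

**(H)** *Every branch of every $\hat F_l$ in (9) is holomorphic near a general point of the absolute conic in $\mathbb P^2$.*

### 4.5. General K-lobe BRDFs

**Proposition 2.** *Suppose that $\mathbf G$ is nontrivial and that two scalar lobe sums satisfy*

$$\sum_kf_k(\boldsymbol\alpha_k^\top\mathbf n)=\sum_lg_l(\boldsymbol\beta_l^\top\hat{\mathbf n})$$

*on an open set. Then (E1) and (E2) hold near every point of that set outside an algebraic curve.*

*Proof.* Pass to (9) and fix a base point $\mathbf n_0$ of the set outside $Z$. Each term is killed by its own field, and this persists under continuation. Lift everything to the complex sphere

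$$X=\{\mathbf n\in\mathbb C^3:Q(\mathbf n)=1\},$$

an unramified double cover of $\mathbb P^2\setminus\{Q=0\}$.

*Step 1: Local singularities.* Fix an oblique true lobe $F=f(u)$, where $u=\boldsymbol\alpha^\top\mathbf n$. The form $du$ vanishes only at $\pm\boldsymbol\alpha$. On each branch, write $dF=\Phi\,du$, so that $\Phi=f'(u)$ near $\mathbf n_0$.

Consider a general point of a component $\Gamma$ of $Z$ other than the absolute conic. If $\Gamma$ is not invariant for $L_{\boldsymbol\alpha}$, then $F$ is holomorphic there by Lemma 3(b). If it is invariant for $L_{\boldsymbol\alpha}$ alone, then all other terms of (9) are holomorphic there, and so is $F$. In both cases $\Phi$ is holomorphic.

In the remaining case, Lemma 5(a) shows that $\Gamma$ is invariant for no other true field. Since the lobe is oblique, Lemma 5(b) shows that $\Gamma$ is not $\hat Q=0$. So $\Gamma$ is invariant for exactly one rival field $\hat L$, with term $\hat F$. By (9), the difference $H=F-\hat F$ is holomorphic. Applying $\hat L$ gives

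$$\Phi=\frac{\hat LH}{\hat Lu}. \tag{10}$$

Locally, $\Gamma$ is a level curve $u=t_0$. The kernel of $du$ is spanned by $L_{\boldsymbol\alpha}$. So $\hat Lu$ is a nonvanishing multiple of the tangency cubic of $L_{\boldsymbol\alpha}$ and $\hat L$. If $\Gamma$ has multiplicity $\omega$ in this cubic, then $(u-t_0)^\omega\Phi$ is holomorphic.

If $t_0\neq0$, then $\Gamma$ is a conic or a nonreal line. Neither can occur twice in a nonzero real cubic, so $\omega\le1$. If $t_0=0$, then $\Gamma$ is the line $\boldsymbol\alpha^\top\mathbf m=0$. The cubic also vanishes at $\boldsymbol\alpha$, which is off this line, so $\omega\le2$.

*Step 2: The profile on the complex plane.* In an orthonormal frame ending with $\boldsymbol\alpha$, the line $t\mapsto(1,it,t)$ lies in $X$ and has $u=t$. Its images under complex rotations about $\boldsymbol\alpha$ are pairwise disjoint, and they cover all points with $u\ne\pm1$. So one of them, $\gamma$, passes close to $\mathbf n_0$ and misses the finitely many points excluded in Step 1. It meets $Z$ finitely often.

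The germ $f'(t)=\Phi(\gamma(t))$ therefore continues along all paths in $\mathbb C$ minus a finite set. By Step 1, every branch is single-valued and meromorphic near each omitted point. Since $\mathbb C$ is simply connected, $f'$ is meromorphic on $\mathbb C$. It has finitely many poles, all simple except for a possible double pole at $0$.

Subtract the principal parts and integrate. For each oblique lobe we obtain $f_k=E_k+\ell_k$, with $\ell_k$ of the form (3) and $E_k$ entire.

*Step 3: The absolute conic.* Put $u_k=\boldsymbol\alpha_k^\top\mathbf n$, and let $k$ range over the oblique lobes. Applying $L_{\mathbf v}$ to (9) removes the true lobe with axis $\pm\mathbf v$ and gives

$$W:=L_{\mathbf v}\sum_kE_k(u_k)=\sum_lL_{\mathbf v}\hat F_l-\sum_k u_k\ell_k'(u_k)\,\frac{\boldsymbol\alpha_k^\top(\mathbf v\times\mathbf m)}{\boldsymbol\alpha_k^\top\mathbf m}. \tag{11}$$

The function $W$ is holomorphic on all of $X$.

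Continue (11) to a neighborhood of a general point of the absolute conic. The first sum on the right is bounded there by (H). In the second, $\boldsymbol\alpha_k^\top\mathbf m\ne0$, so $u_k=\boldsymbol\alpha_k^\top\mathbf m/\sqrt Q$ tends to infinity. Since $t\ell_k'(t)$ is bounded at infinity, that sum is bounded too.

The closure of $X$ in $\mathbb P^3$ is a smooth connected quadric, obtained by adding a copy of the absolute conic. Riemann's extension theorem extends $W$ across all but finitely many of the added points, and Hartogs' theorem extends it across the rest. By compactness, $W$ is constant. It vanishes at $\mathbf n=\mathbf v$, where $L_{\mathbf v}$ does. So $W=0$, which is (E2).

Finally, (E2) is a relation among lobes on one sphere. Lemma 4 shows that each $E_k$ is a polynomial, which is (E1). ∎

We can now state the main result.

**Theorem 2.** *Let $z$ be generic, let $R$ be a lobe sum that is not logarithmic, and let the image be nondegenerate. Let $(\hat z,\hat R)$ be any explanation by a lobe sum, with any number of lobes. Then, after a possible flip:*

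1. *$\hat z=z+c$, and $\hat R=R$ on the observed normals.*
2. *For each axis, the true and rival profiles differ by a polynomial on the observed range. An absent lobe counts as zero, and parallel axes are oriented alike.*

*In particular, the lobes that are nonpolynomial on the observed range have the same number and the same axes in both explanations.*

*Proof.* Theorem 1 gives (4). If $\mathbf G$ were nontrivial, Proposition 2 applied to each channel would make $R$ logarithmic. So $\mathbf G$ is trivial, which proves the first claim.

Now apply Lemma 4 to $R-\hat R$. It gives an integer $D$ such that the $D$-th derivative of each profile difference vanishes at the argument observed at a dense set of image points. By continuity, it vanishes on the whole observed interval. ∎

### 4.6. K-lobe BRDFs with Foreshortening

When the lobe sum describes the BRDF itself, the reflectance map is

$$R(\mathbf n)=(\mathbf s^\top\mathbf n)\,\rho(\mathbf n),\qquad \rho\text{ a lobe sum},\quad \mathbf s^\top\mathbf n>0. \tag{12}$$

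Here we prove sufficient conditions for uniqueness, without describing all exceptions.

**Theorem 3.** *Let $z$ be generic and let (12) give a nondegenerate image. Suppose that one channel of $\rho$ satisfies either condition:*

*(i) Some oblique profile is nowhere analytic on its observed range.*

*(ii) Every profile extends to a single-valued holomorphic function on $\mathbb C$ minus a finite set, and some oblique profile has a nonpolynomial even part.*

*Then, up to the flip, every explanation of the form (12) has $\hat z=z+c$, $\hat{\mathbf s}=\mathbf s$ and $\hat\rho=\rho$ on the observed normals.*

*Proof.* Theorem 1 gives (4). Work in the given channel, and suppose that $\mathbf G$ is nontrivial. Both reflectance maps are sums of shaded lobes, so we obtain (9). By Lemma 3(a), every oblique term is analytic off $Z$. This contradicts (i).

Under (ii), enlarge $Z$ to contain the level curves on which a true profile is singular. Then $W=(L_{\mathbf v}^3+L_{\mathbf v})R$ is single-valued on the part of $X$ away from $Z$. It equals the continuation of $(L_{\mathbf v}^3+L_{\mathbf v})\sum_l\hat F_l$.

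By (H), the latter is unchanged along a small loop around the absolute conic in $\mathbb P^2$. Such a loop changes the sign of $\sqrt Q$, so it lifts to a path from $\mathbf n$ to $-\mathbf n$. Hence $W(-\mathbf n)=W(\mathbf n)$ on an open set, and therefore identically.

It follows that $L_{\mathbf v}^3+L_{\mathbf v}$ kills the odd part of $R$, namely

$$\sum_k(\mathbf s^\top\mathbf n)\,f_k^{\rm even}(\boldsymbol\alpha_k^\top\mathbf n).$$

So this sum is a shaded lobe with axis $\mathbf v$. Apply Lemma 4 and compare the coefficients of $1,n_1,n_2$. For every oblique lobe, $tf_k^{\rm even}(t)$ is a polynomial. It is odd, so $f_k^{\rm even}$ is a polynomial, contradicting (ii).

Thus $\mathbf G$ is trivial, and after a possible flip $(\mathbf s^\top\mathbf n)\rho=(\hat{\mathbf s}^\top\mathbf n)\hat\rho$. Let $f$ be the oblique profile in (i) or (ii), and $g$ the rival profile on the same axis, possibly zero. By Lemma 4, the vector $t\,(f(t)\mathbf s-g(t)\hat{\mathbf s})$ is polynomial on an interval. If $\mathbf s$ and $\hat{\mathbf s}$ were independent, $tf(t)$ would be polynomial there, which both conditions forbid. Positivity then gives $\hat{\mathbf s}=\mathbf s$, and so $\hat\rho=\rho$. ∎

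## 5. Insights and Applications

**Standard Lobes:** By (E1), an oblique profile of a logarithmic material has a rational derivative, with only simple poles away from $0$. So Theorem 2 applies as soon as one oblique profile, in one channel, is a nonzero multiple of any of the following, with $\kappa\neq0$:

- a Gaussian $e^{\kappa t^2}$ or a spherical Gaussian $e^{\kappa t}$;
- a Beckmann lobe $t^{-4}e^{-\kappa/t^2}$;
- a GGX lobe $(1-\kappa t^2)^{-2}$;
- a Phong lobe $t^\kappa$ with noninteger $\kappa$.

It also applies when all oblique profiles are polynomials, as for Lambertian and integer Phong terms. In that case (E2) would make $R$ a function of $\mathbf v^\top\mathbf n$, and the image would be degenerate.

Condition (ii) of Theorem 3 holds for a constant plus Gaussian, spherical Gaussian, Beckmann or GGX lobes on distinct axes, provided one of them is oblique.

**Application 1 - One photograph of a glossy plastic:** Take the one-lobe model of [5] in color,

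$$R(\mathbf n)=(\mathbf s^\top\mathbf n)\,\mathbf d+f(\mathbf h^\top\mathbf n)\,\mathbf e,$$

with independent colors, $\mathbf s\ne\pm\mathbf v$ and any smooth $f$ with $f'>0$. This map has rank two off the great circle through $\mathbf s$ and $\mathbf h$. A generic surface has an invertible Hessian on a dense set, so its image is nondegenerate.

Conditions (E1) and (E2) pass to linear combinations of channels. One combination is $\mathbf s^\top\mathbf n$, which violates (E2). So Theorem 2 applies for every such $f$, against rivals with any number of lobes. If $f$ is nonpolynomial on its observed range, then $\mathbf h$ is the only nonpolynomial axis. The source follows, up to the flip, from $\mathbf s=2(\mathbf h^\top\mathbf v)\mathbf h-\mathbf v$.

**Application 2 - Two-image uncalibrated photometric stereo:** Two gray images under different unknown lights form one two-channel image. Lobe sums for the two images combine into one, on the union of their axes. Under the hypotheses of Theorem 2, two images therefore determine the shape up to the flip and an offset. By Remark 2, this number cannot be lowered for a patch.

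**Application 3 - Unknown albedo:** Let $I=a(x,y)R(\mathbf n)$ have three positive channels, with an unknown factor $a>0$ and $R$ of finite complexity. The ratio image $(I_1/I_3,I_2/I_3)$ is explained by a reflectance map of finite complexity. If it is nondegenerate and $z$ is generic, Theorem 1 determines the shape up to GBR. Lambertian surfaces already have this ambiguity [2]. So under these conditions, replacing Lambert's law by an unknown reflectance map of finite complexity creates no shape ambiguity beyond GBR.

## 6. Discussion and Future Work

For generic shapes and nonlogarithmic materials, the geometry that [5] takes as given can be read from the image itself, once the color has rank two. The proofs use no occluding contour, highlight peak or boundary condition.

The theory has limits. It determines reflectance only on the observed normals. It uses derivatives of high order and gives no bound on sensitivity to noise. The polynomial $P_M$ is defined by elimination, and we make no claim that familiar symmetric shapes, such as spheres, are generic. Perspective, nearby lights and interreflections are not modeled.

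Three questions remain open. The first is to describe the exceptional surfaces geometrically. The second is to determine all exceptional materials for the foreshortened model (12). The third is to find a stable estimator. Locally, the depth gradient is a function of the color, and integrability is a linear constraint on that function, which may be a useful starting point.
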